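# UNIFORM TRAJECTORY ESTIMATES AND EXTRAPOLATION FOR THE LOG BARRIER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assuming independent active gradients and the strong second-order condition, Jittorntrum and Osborne showed that the log barrier trajectory $x(r)$ approaches a degenerate solution like $r^{1/2}$, and they estimated the growth of its derivatives near degeneracy. We sharpen both results for smooth problems, keeping the second-order condition and weakening independence to the Mangasarian–Fromovitz condition. The trajectory is locally unique and is a smooth function of $r^{1/2}$, and its leading coefficient solves an explicit saddle point problem. A measure of non-degeneracy $\delta$ is introduced for which $\|d^qx/dr^q\|\le C_q(r+\delta^2)^{1/2-q}$, uniformly over nearby problems with common derivative bounds. When the gradients are uniformly independent and $r+\delta^2$ is small, this gives the exact order of the envelope of every derivative. Linear extrapolation from a fixed number of geometrically spaced minimizations cannot in general achieve a uniform error $o(r^{1/2})$. We show that for every $p$ there is a nonlinear rule with uniform error at most $r^p$.

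## 1. Introduction

We study the mathematical programming problem (MPP)

$$\min f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

with $x\in\mathbb R^n$ and $C^\infty$ data, together with its barrier function

$$B(x,r)=f(x)-r\sum_{i=1}^m\log g_i(x). \tag{1.2}$$

Let $L(x,u)=f(x)-u^Tg(x)$. A strictly feasible $x$ is stationary for $B(\cdot,r)$ exactly when, for some $u$,

$$\nabla_xL(x,u)=0,\qquad u_ig_i(x)=r,\quad i=1,\dots,m. \tag{1.3}$$

Gradients are row vectors and norms are Euclidean. We write $a\asymp b$ if $a/b$ lies between positive constants.

Let $x^*$ be a Kuhn–Tucker point with multiplier set $\Lambda$, and put $a_i=\nabla g_i(x^*)$ and $H(u)=\nabla_x^2L(x^*,u)$. Denote the active and inactive index sets by $I$ and $R$, and let

$$I_1=\{i;\ u_i>0\text{ for some }u\in\Lambda\},\qquad I_2=I-I_1,\qquad T=\{d;\ a_id=0,\ i\in I_1\}.$$

The set $\Lambda^\circ=\{u\in\Lambda;\ u_i>0,\ i\in I_1\}$ is non-empty because $\Lambda$ is convex.

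DEFINITION. The MPP is *degenerate* at $x^*$ if $I_2\ne\emptyset$.

The following conditions will be used.

* **(MF)** There is a $v$ with $a_iv>0$ for all $i\in I$.
* **(QG)** For some $c>0$, $f(x)\ge f(x^*)+c\|x-x^*\|^2$ at all feasible $x$ near $x^*$.
* **(W)** For each $u\in\Lambda$, $H(u)$ is positive semidefinite on $T$.
* **(SS)** For each $u\in\Lambda$, $H(u)$ is positive definite on $\{d;\ a_id=0\text{ whenever }u_i>0\}$.

PROPOSITION (*second-order conditions* [2]). *Under* (MF) *the set $\Lambda$ is compact. Moreover,* (QG) *holds if and only if, for every non-zero $d\in T$ with $a_id\ge0$, $i\in I_2$, some $u\in\Lambda$ gives $d^TH(u)d>0$.*

PROPOSITION (*Goldman–Tucker* [5]). *There is a $d_0\in T$ with $a_id_0>0$ for all $i\in I_2$.*

The second proposition is strict complementarity for the linear program $\min\{\nabla f(x^*)d;\ a_id\ge0,\ i\in I\}$.

REMARK 1.1. Condition (SS) implies both (QG) and (W). The pair (MF), (SS) is Kojima's condition for a strongly stable minimum [9]. Conditions (MF) and (W) also hold in every convex program with a strictly feasible point.

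For non-degenerate problems with independent active gradients and (SS), the trajectory is smooth at $r=0$ [3]. Mifflin [10] obtained an $O(r^{1/2})$ bound under convexity assumptions. Jittorntrum and Osborne [8, Theorem 2.1] proved that $\|x(r)-x^*\|\asymp r^{1/2}$ in the degenerate case, assuming independence and (SS). For non-degenerate problems they estimated the $q$th derivative of the trajectory by $O(\gamma^{2q-1})$, where $\gamma$ is a ratio of scaled multipliers [8, Theorem 3.1].

The closest later work is that of Wright and Orban [16]. They assume (MF) and second-order sufficiency on the critical cone for every multiplier. They prove uniqueness of the barrier minimum in the non-degenerate case (see also [6, 13]), and in the degenerate case they estimate the distance and study the direction of approach. Stoer and Wechs [15] proved analyticity in $r^{1/2}$ for monotone *linear* complementarity problems. For polynomial and semidefinite problems, analyticity in *some* root of $r$ is established in [1, 11]. All these statements concern one problem at a time.

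We prove three results.

1. Under (MF), (QG) and (W), the trajectory is locally unique and smooth in $r^{1/2}$. In the degenerate case the order estimate of [8] becomes an asymptotic equality, which may be differentiated any number of times (Section 2).
2. Under (MF) and (SS), one estimate covers degenerate, nearly degenerate and non-degenerate problems, with constants that are uniform under perturbation. Near degeneracy there are matching lower bounds if the gradients are uniformly independent (Section 3).
3. For the same families of problems, the solution can be recovered to any prescribed order from a fixed number of trajectory points, however close the problem is to degeneracy (Section 4).

The third result concerns the information carried by the trajectory. We do not claim that the rule which extracts it is an efficient algorithm.

## 2. On the form of the trajectory in the degenerate case

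The Jacobian of (1.3) is singular at $r=0$ if the MPP is degenerate or the active gradients are dependent. In the linear complementarity case the singularity is removed by dividing each variable by the appropriate power of $r^{1/2}$ [15]. We use the same idea. The new feature is that constraint curvature survives in the limit and couples the direction of approach to the limiting multiplier.

The first lemma identifies the scales. Estimates of this type appear in [8, 16]. In proofs about a single problem we take $x^*=0$ and $f(0)=0$.

LEMMA 2.1. *Assume* (MF) *and* (QG).

(i) *For each small $\varepsilon>0$, $B(\cdot,r)$ has a local minimum in $\|x-x^*\|<\varepsilon$ once $r$ is small enough.*

(ii) *If $r_k\to0$, and $x_k\to x^*$ with $x_k$ stationary for $B(\cdot,r_k)$, then*

$$\|x_k-x^*\|=O(r_k^{1/2}),\qquad g_i(x_k)\asymp r_k\ \ (i\in I_1),\qquad g_i(x_k)\asymp r_k^{1/2}\ \ (i\in I_2).$$

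PROOF. (i) The point $rv$ is strictly feasible for small $r$, and $B(rv,r)\to0$. At strictly feasible points with $\|x\|=\varepsilon$ we have $B\ge c\varepsilon^2-O(r)$. Also $B\to\infty$ as any $g_i\to0$. Hence the minimum over the ball is interior.

(ii) It suffices to prove the estimates along a subsequence of any given subsequence. We drop the index $k$. Multiplying $\nabla_xL(x,u)=0$ by $v$ shows that $u$ is bounded, so we may assume $u\to w\in\Lambda$. Expanding $L(\cdot,w)$ about $0$, and $L(\cdot,u)$ about $x$, gives

$$f(x)-w^Tg(x)=\tfrac12x^TH(w)x+o(\|x\|^2), \tag{2.1}$$

$$|I|\,r-f(x)=\tfrac12x^TH(w)x+o(\|x\|^2+r).$$

Now $w^Tg(x)=r\sum_{w_i>0}w_i/u_i=O(r)$. Subtraction therefore gives $f(x)=O(r)+o(\|x\|^2)$. By (QG), both $\|x\|^2$ and $f(x)$ are $O(r)$.

Equation (2.1) is valid with any multiplier in place of $w$. Using one in $\Lambda^\circ$ gives $g_i(x)=O(r)$ for $i\in I_1$. The reverse estimate holds because $u$ is bounded.

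For $i\in I_2$ we have $g_i(x)=O(r^{1/2})$. Since $\nabla f(0)$ vanishes on $T$, multiplying $\nabla_xL(x,u)=0$ by $d_0$ gives $\sum_{I_2}u_ia_id_0=O(r^{1/2})$. Thus $u_i=O(r^{1/2})$, which is the reverse estimate. ∎

On $\{d\in T;\ a_id>0,\ i\in I_2\}\times\Lambda^\circ$ define

$$K(d,u)=\tfrac12d^TH(u)d+\sum_{i\in I_1}\log u_i-\sum_{i\in I_2}\log(a_id). \tag{2.2}$$

LEMMA 2.2. *Assume* (MF), (QG) *and* (W). *If $u\in\Lambda^\circ$ and $0\ne h\in T$, then*

$$h^TH(u)h+\sum_{i\in I_2}(a_ih)^2>0.$$

*Consequently $K$ is strictly convex in $d$ and strictly concave in $u$, and it has at most one saddle point.*

PROOF. Otherwise (W) gives $h^TH(u)h=0$ and $a_ih=0$, $i\in I_2$. For any $w\in\Lambda$, the vector $u+\tau(u-w)$ lies in $\Lambda$ for small $\tau>0$. Applying (W) to it gives $h^TH(w)h\le0$. This contradicts the second-order characterization of (QG). ∎

THEOREM 2.1. *Assume* (MF), (QG) *and* (W).

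(i) *There is a neighbourhood of $x^*$ in which, for every small $r>0$, $B(\cdot,r)$ has exactly one stationary point $x(r)$. The Hessian of $B$ is positive definite there.*

(ii) *The map $t\mapsto(x(t^2),u(t^2))$, $t>0$, extends to a $C^\infty$ map near $t=0$. The extension is analytic if the data are analytic.*

(iii) *The function $K$ has a unique saddle point $(\bar d,\bar u)$, and*

$$x(r)=x^*+r^{1/2}\bar d+O(r),\qquad u(r)=\bar u+O(r^{1/2}),\qquad \bar d^TH(\bar u)\bar d=|I_2|. \tag{2.3}$$

*In particular $\bar d\neq0$ in the degenerate case. For every $q\ge1$,*

$$\lim_{r\to0}r^{q-1/2}x^{(q)}(r)=\tfrac12\left(\tfrac12-1\right)\cdots\left(\tfrac12-q+1\right)\bar d. \tag{2.4}$$

PROOF. Write $r=t^2$ and $x=td+t^2w$, with $d\in T$ and $w\in T^\perp$. Put

$$F=\frac{f(x)}{t^2},\qquad s_i=\frac{g_i(x)}{t^2}\ (i\in I_1),\qquad s_i=\frac{g_i(x)}t\ (i\in I_2),\qquad s_i=g_i(x)\ (i\in R).$$

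Since $\nabla f(0)$ and the $a_i$, $i\in I_1$, vanish on $T$, these functions of $(d,w,t)$ extend smoothly across $t=0$, and analytically for analytic data. At $t=0$,

$$F=\nabla f(0)w+\tfrac12d^T\nabla^2f(0)d,$$

$$s_i=a_iw+\tfrac12d^T\nabla^2g_i(0)d\ \ (i\in I_1),\qquad s_i=a_id\ \ (i\in I_2).$$

Let $\Psi_t(d,w)=F-\sum_i\log s_i$ on the set where all $s_i>0$. For $t>0$ this differs from $B(x,t^2)/t^2$ by a function of $t$ alone.

Consider a sequence as in Lemma 2.1(ii). Such sequences exist by part (i) of that lemma. The corresponding $d_k$ are bounded. So are the $w_k$, because $a_ix_k=g_i(x_k)+O(\|x_k\|^2)=O(r_k)$ for $i\in I_1$. The $s_i$ stay away from zero. Hence $(d_k,w_k)$ has limit points, and each is a critical point of $\Psi_0$.

At any critical point of $\Psi_0$, put $u_i=1/s_i$ for $i\in I_1$ and $u_i=0$ otherwise. Stationarity in $w$ says that $\nabla_xL(0,u)$ vanishes on $T^\perp$. It also vanishes on $T$, so $u\in\Lambda^\circ$. Stationarity in $d$ says that $K(\cdot,u)$ is stationary at $d$. For $u'\in\Lambda$, the derivative of $K(d,\cdot)$ at $u$ in the direction $u'-u$ is

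$$\sum_{I_1}(u_i'-u_i)\left(s_i-\tfrac12d^T\nabla^2g_i(0)d\right)=\sum_{I_1}(u'_i-u_i)a_iw=0.$$

Thus $(d,u)$ is a saddle point of $K$. By Lemma 2.2 it is the only one, $(\bar d,\bar u)$. It determines $a_iw$ for $i\in I_1$, and hence $w$. So $\Psi_0$ has exactly one critical point.

The second derivative of $\Psi_0$ there, in the direction $(h,k)\in T\times T^\perp$, is

$$h^TH(\bar u)h+\sum_{I_2}\left(\frac{a_ih}{a_i\bar d}\right)^2+\sum_{I_1}\bar u_i^2\left(a_ik+\bar d^T\nabla^2g_i(0)h\right)^2.$$

This is positive if $h\ne0$, by Lemma 2.2. If $h=0$ and $k\neq0$, the last sum is positive. The implicit function theorem now gives a locally unique branch $(d(t),w(t))$ of critical points of $\Psi_t$ with positive definite Hessian. The branch is smooth, and is analytic for analytic data.

We have shown that every sequence as in Lemma 2.1(ii) converges, in the new variables, to the critical point of $\Psi_0$. It therefore lies eventually on the branch, which proves (i). The multipliers are $1/s_i$, $t/s_i$ and $t^2/s_i$ on $I_1$, $I_2$ and $R$ respectively. This gives (ii) and the expansions in (2.3). The identity in (2.3) is the equation $\nabla_dK(\bar d,\bar u)\bar d=0$. Finally, (2.4) follows from (ii) by the chain rule. ∎

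REMARK 2.1. Condition (W) cannot be omitted. Consider

$$\min\ \tfrac12x_1^2-\tfrac38x_2^2\quad\text{subject to}\quad x_1+x_2\ge0,\quad x_1-x_2\ge0,\quad x_1\ge0.$$

Here (MF) holds, $\Lambda=\{0\}$, and the Hessian is positive on the critical cone. The stationary points of $B$ are $r^{1/2}(\sqrt3,0)$, which is a saddle, and the two minima $r^{1/2}(2,\pm2/\sqrt3)$. Thus the uniqueness theorem of [16] does not extend to degenerate problems under the other hypotheses of that paper.

REMARK 2.2. Nor can (MF) be omitted. The problem

$$\min\ x_1+x_2^2\quad\text{subject to}\quad x_1\ge0,\quad x_2\ge0,\quad x_1^2-x_2^3\ge0$$

satisfies (SS) at the origin. With $\omega=x_2^3/(x_1^2-x_2^3)$, stationarity of $B$ reads $x_1=r(3+2\omega)$ and $2x_2^2=r(1-3\omega)$. Hence $\omega<1/3$, $x_1\asymp r$ and $x_2^3=O(r^2)$. It follows that $\omega\to1/3$ and $x_2\asymp r^{2/3}$, so the trajectory is not smooth in $r^{1/2}$.

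## 3. A uniform measure of non-degeneracy

The range of $r$ in which (2.3) is informative may shrink to nothing when the data are perturbed. To obtain estimates that do not deteriorate, we put (MF) and (SS) in quantitative form.

DEFINITION. Let $\kappa\ge1$. A Kuhn–Tucker point $x^*$ is *$\kappa$-stable* if

(a) the $g_i(x^*)$, and the first and second derivatives of the data at $x^*$, have norm at most $\kappa$;

(b) some $v$ with $\|v\|\le1$ satisfies $g_i(x^*)+a_iv\ge1/\kappa$ for all $i$;

(c) whenever $u\ge0$ and $\|\nabla_xL(x^*,u)\|+u^Tg(x^*)\le1/\kappa$,

$$h^TH(u)h+\kappa\sum_i(u_ia_ih)^2\ge\|h\|^2/\kappa\quad\text{for all }h. \tag{3.1}$$

DEFINITION. A *uniform family* is a set of MPPs with common $n,m,\kappa$, each with a specified $\kappa$-stable point $x^*$, such that the derivatives of each positive order are uniformly bounded on balls of a fixed radius about $x^*$. The family is *analytic* if the data extend holomorphically, with uniformly bounded gradients, to complex balls of a fixed radius. It is *regular* if each member also satisfies

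(d) $\|\sum_i\eta_ia_i\|\ge\|\eta\|/\kappa$ for every $\eta$ supported on $\{i;\ g_i(x^*)\le1/\kappa\}$.

A $\kappa$-stable point satisfies (MF) and (SS). Conversely, the next lemma shows that small perturbations of a problem satisfying (MF) and (SS) form a uniform family, provided that they obey common derivative bounds.

LEMMA 3.1. *Assume* (MF) *and* (SS). *There is a $\kappa$ such that every MPP whose data are sufficiently $C^2$-close to the given data, on a ball about $x^*$, has a $\kappa$-stable point near $x^*$. If the active gradients at $x^*$ are independent, then* (d) *may be included.*

PROOF. For large $\kappa$, continuity gives (a) and (b), and (d) in the independent case, at all nearby feasible points of all nearby problems.

Suppose that no $\kappa$ does the same for (c). Then there are data converging to the given data, feasible points converging to $x^*$, and vectors $u^k$ which violate (c) with $\kappa=k$. By (b) the $u^k$ are bounded, and any limit point $u$ lies in $\Lambda$. By (SS), the matrix $H(u)+\kappa_0\sum u_i^2a_i^Ta_i$ is positive definite for some $\kappa_0$. This contradicts the choice of $u^k$ for large $k$ in the subsequence.

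Finally, minimize each perturbed problem over a small fixed closed ball about $x^*$. For each small $s>0$, the point $x^*+sv$ is feasible for all sufficiently small perturbations. As $x^*$ is a strict local minimum, the perturbed minima converge to it. They are therefore interior to the ball, and are Kuhn–Tucker points by (b). ∎

From now on, constants depend on the family but not on the member.

LEMMA 3.2. *For a uniform family there are $\varepsilon,r_0>0$ such that, for $0<r\le r_0$, each $B(\cdot,r)$ has exactly one stationary point $x(r)$ in $\|x-x^*\|\le\varepsilon$. The multipliers $u(r)$ are uniformly bounded, $\|x(r)-x^*\|\le Cr^{1/2}$, and*

$$\nabla_x^2B(x(r),r)\succeq\frac{P}{2\kappa},\qquad P=\mathrm{Id}+\frac1r\sum_iu_i(r)^2\,\nabla g_i(x(r))^T\nabla g_i(x(r)). \tag{3.2}$$

PROOF. If $(x,u)$ solves (1.3), then

$$\sum_iu_i\big(g_i(x)+\nabla g_i(x)v\big)=mr+\nabla f(x)v.$$

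For $\|x\|\le\varepsilon$ with $\varepsilon$ small, (b) therefore bounds $u$. It bounds every $u^*\in\Lambda$ in the same way. Hence $\|\nabla_xL(0,u)\|+u^Tg(0)=O(\varepsilon+r)$, and (3.1) applies to $u$. Since

$$\nabla_x^2B=\nabla_x^2L+r^{-1}\sum u_i^2\nabla g_i^T\nabla g_i,$$

we obtain (3.2) for small $\varepsilon$ and $r_0$.

For feasible $x$ and $u^*\in\Lambda$ we have

$$f(x)=u^{*T}g(x)+\tfrac12x^TH(u^*)x+O(\|x\|^3),\qquad (u_i^*a_ix)^2\le C\|x\|\big(u_i^*g_i(x)+\|x\|^2\big).$$

With (3.1), these give $f(x)\ge\|x\|^2/(4\kappa)$ for $\|x\|\le\varepsilon$. Also $g_i(rv)\ge r/(2\kappa)$ for small $r$. The proof of Lemma 2.1(i) now yields a stationary point for all $r$ below a uniform threshold.

Let $(x,u)$ solve (1.3) in the ball. Let $(y,w)$ be either a second such solution with the same $r$, or the pair $(0,u^*)$. Put $h=y-x$, $\Delta u=w-u$ and $\Delta g=g(y)-g(x)$. Adding the expansions of $L(\cdot,u)$ about $x$ and of $L(\cdot,w)$ about $y$ gives

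$$\Delta u^T\Delta g=\tfrac12h^T\big(H(u)+H(w)\big)h+O(\varepsilon\|h\|^2).$$

Since $a_ih=\Delta g_i+O(\varepsilon\|h\|)$, it follows from (3.1) that

$$\sum_ie_i\ge\frac{\|h\|^2}{2\kappa},\qquad e_i=\Delta u_i\Delta g_i+\kappa(u_i^2+w_i^2)(\Delta g_i)^2. \tag{3.3}$$

The numbers $\alpha_i=u_ig_i(y)$ and $\beta_i=w_ig_i(x)$ are non-negative and $O(r+\varepsilon)$, so we may assume that they are at most $1/(2\kappa)$. In the first case,

$$e_i=-\frac{u_iw_i}{r}(\Delta g_i)^2(1-\kappa\alpha_i-\kappa\beta_i)\le0,$$

and hence $y=x$. In the second case,

$$e_i=r-\alpha_i-\beta_i+\kappa\big((\alpha_i-r)^2+\beta_i^2\big)\le r+\kappa r^2\le2r,$$

and hence $\|x\|^2\le4\kappa mr$. ∎

We shall use the implicit function theorem in its standard uniform form. Suppose that maps $\Phi(y,s)$ vanish at $(y_0,0)$ and have uniformly bounded derivatives of each order on balls of fixed radius about that point. Suppose also that $\Phi_y(y_0,0)^{-1}$ is uniformly bounded. Then the solutions $y(s)$ exist on a fixed interval, with uniformly bounded derivatives of each order. If the maps are holomorphic and uniformly bounded on complex balls, then $y(s)-y_0$ is holomorphic and uniformly $O(|s|)$ on a fixed disc, on which $\Phi_y$ remains non-singular.

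The next lemma works in the local norm of the barrier Hessian, as in the theory of self-concordance [12].

LEMMA 3.3. *For a uniform family, with $r_0$ reduced if necessary,*

$$\|x^{(q)}(r)\|\le C_qr^{1/2-q},\qquad q\ge1,\quad 0<r\le r_0.$$

*If the family is analytic, then $x$ extends holomorphically to each disc $|\zeta-r|<cr$. On this disc $\|x(\zeta)-x^*\|\le Cr^{1/2}$, no $g_i(x(\zeta))$ vanishes, and $\nabla_x^2B$ is non-singular.*

PROOF. Fix $r$, put $u=u(r)$, and let $E=r^{1/2}P^{-1/2}$. Then $\|E\|\le r^{1/2}$ and $\|u_i\nabla g_i(x(r))E\|\le r$. Define

$$\psi(y)=\frac{L(x(r)+Ey,u)-L(x(r),u)}r,\qquad G_i(y)=\frac{u_ig_i(x(r)+Ey)}r. \tag{3.4}$$

We have $\nabla\psi(0)=0$, $G_i(0)=1$ and $\|\nabla G_i(0)\|\le1$. The derivatives of order $k\ge2$ are $O(r^{k/2-1})$. Apart from terms independent of $y$,

$$r^{-1}B\big(x(r)+Ey,\ r(1+s)\big)=\psi(y)+\sum_i\big(G_i(y)-(1+s)\log G_i(y)\big).$$

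By (3.2), the Hessian in $y$ at $(0,0)$ is at least $\mathrm{Id}/(2\kappa)$. Apply the uniform implicit function theorem to the gradient in $y$. By Lemma 3.2, the solution satisfies $x(r(1+s))=x(r)+Ey(s)$ for real $s$. All the assertions follow. ∎

We can now define the measure. Let $\hat u$ be the analytic centre of $\Lambda$, that is, the maximizer of $\sum_{I_1}\log u_i$ over $\Lambda^\circ$. Let $A$ be the matrix with rows $\hat u_ia_i$, $i\in I_1$, and let $\sigma$ be its least positive singular value. Set

$$\delta=\min\{1,\ \sigma,\ g_j(x^*)\ (j\notin I_1)\}, \tag{3.5}$$

omitting $\sigma$ if $I_1=\emptyset$. Thus $\delta=0$ exactly when the MPP is degenerate.

THEOREM 3.1. *Consider a uniform family.*

(i) *For every member, every $q\ge1$ and $0<r\le r_0$,*

$$\|x(r)-x^*\|\le\frac{Cr}{(r+\delta^2)^{1/2}},\qquad \|x^{(q)}(r)\|\le C_q(r+\delta^2)^{1/2-q}. \tag{3.6}$$

*If the family is analytic, one may take $C_q=C^qq!$.*

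(ii) *If the family is regular, then for each $q\ge1$ there is a $\tau_q>0$ such that, whenever $r+\delta^2\le\tau_q$,*

$$\|x(r)-x^*\|\asymp\frac r{(r+\delta^2)^{1/2}},\qquad \max_{r\le\rho\le r_0}\|x^{(q)}(\rho)\|\asymp(r+\delta^2)^{1/2-q}. \tag{3.7}$$

PROOF. (i) For any fixed $c>0$, the range $r\ge c\delta^2$ is covered by Lemmas 3.2 and 3.3, with Cauchy's inequalities in the analytic case. We may therefore assume that $\delta>0$, so that $I=I_1$, and that $r/\delta^2$ is small.

Optimality of $\hat u$ gives $\sum_I\eta_i/\hat u_i=0$ whenever $\sum_I\eta_ia_i=0$. Hence the vector $e$ of ones lies in the range $V$ of $A$. Also $\ker A=T$, and the pseudoinverse satisfies $\|\delta A^+\|\le1$. Write

$$r=\delta^2s,\qquad x=\delta s\,\xi,\qquad \xi=d+\delta A^+z,\qquad d\in T,\ z\in V.$$

For $i\in I$ put

$$G_i=\frac{\hat u_ig_i(x)}r=z_i+s\,\hat u_i\int_0^1(1-\tau)\,\xi^T\nabla^2g_i(\tau x)\xi\,d\tau,\qquad b_i=1-\frac1{G_i}.$$

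Since $\nabla_xL(0,\hat u)=0$, we have $\nabla_xB=b^TA+\delta sW$, where

$$W=\xi^T\int_0^1\Big(\nabla_x^2L(\tau x,\hat u)+\sum_Ib_i\hat u_i\nabla^2g_i(\tau x)\Big)d\tau-\sum_{j\in R}\frac{\delta}{g_j(x)}\nabla g_j(x).$$

For $s\ne0$, stationarity is thus equivalent to

$$W\big|_T=0,\qquad \big(b^T+sW\,\delta A^+\big)\big|_V=0. \tag{3.8}$$

These equations remain meaningful at $s=0$. There the second is independent of $d$, is solved by $z=e$, and has the identity of $V$ as its derivative in $z$ at that point. With $z=e$, the first says that

$$(d+\delta A^+e)^TH(\hat u)-\sum_R\frac\delta{g_j(0)}a_j$$

vanishes on $T$. By (3.1), $H(\hat u)\succeq\mathrm{Id}/\kappa$ on $T$. Since $\delta\le g_j(0)$, the solution $d$ is uniformly bounded.

On a fixed small ball about this solution in the variables $(d,z,s)$, both $G_i$ and

$$g_j(x)/\delta=g_j(0)/\delta+s\int_0^1\nabla g_j(\tau x)\xi\,d\tau$$

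have modulus at least $\frac12$ and uniformly bounded derivatives. So the left sides of (3.8) and their derivatives are uniformly bounded. The Jacobian in $(d,z)$ at the solution is block triangular, with uniformly bounded inverse.

The uniform implicit function theorem gives $\xi(s)$ on a fixed interval, bounded together with each derivative. For small $s>0$ the point $\delta s\,\xi(s)$ is strictly feasible and stationary. By Lemma 3.2,

$$x(r)=\delta s\,\xi(s),\qquad s=r/\delta^2.$$

Hence $\|x(r)\|\le Cr/\delta$ and $\|x^{(q)}(r)\|\le C_q\delta^{1-2q}$. In the analytic case $\xi$ is bounded on a fixed complex disc, and Cauchy's inequalities give $C_q=C^qq!$.

(ii) By (d), the multiplier $u^*$ is unique and $\sigma\ge\min_{I_1}u_i^*/\kappa$. So if $\delta<1$, some index $i$ has $u_i^*+g_i(0)\le\kappa\delta$.

Put $\Delta u=u(r)-u^*$, $\Delta g=g(x(r))-g(0)$ and $\omega=\|x(r)\|+r$. Subtracting the two stationarity equations gives $\sum_j\Delta u_ja_j=O(\omega)$. If $g_j(0)>1/\kappa$, then $\Delta u_j=O(r)$. Condition (d) now gives $\|\Delta u\|=O(\omega)$. As $\omega=O(r^{1/2})$,

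$$r=u_i^*\Delta g_i+g_i(0)\Delta u_i+\Delta u_i\Delta g_i\le C(\delta+r^{1/2})\,\omega.$$

When $r+\delta^2$ is small, the term $r$ in $\omega$ can be absorbed on the left. This proves the first lower bound.

Let $\ell=r+\delta^2$. We claim that there are constants $M_q,c_q>0$ such that, for small $\ell$, some $\rho_q\in[r,M_q\ell]$ satisfies

$$\|x^{(q)}(\rho_q)\|\ge c_q\ell^{1/2-q}.$$

The bound just proved gives $\|x(M\ell)\|\ge c(M\ell)^{1/2}$ when $M\ge1$ and $M\ell$ is small, while $\|x(r)\|\le C\ell^{1/2}$. Take $M=M_1$ large. The mean value inequality then gives the claim for $q=1$.

Given the claim for $q$, use Lemma 3.3 to choose $M_{q+1}>M_q$ so that $\|x^{(q)}(M_{q+1}\ell)\|\le\frac12c_q\ell^{1/2-q}$. The mean value inequality on $[\rho_q,M_{q+1}\ell]$ gives the claim for $q+1$. The upper bounds in (3.7) follow from (i). ∎

REMARK 3.1. In [8] the active gradients are scaled to unit length and the largest multiplier to one, and then $\gamma=1/\min_Iu_i^*$. In a regular family scaled in this way, $\delta\asymp\min\{1/\gamma,\ g_j(x^*)\ (j\in R)\}$. Putting $\delta=0$ in (3.7) gives the order in Theorem 2.1 of [8]. If the inactive constraints stay away from zero, (3.6) gives the bound $O(\gamma^{2q-1})$ of their Theorem 3.1, and (3.7) shows that the exponent is exact. The change from one regime to the other occurs at $r\asymp\delta^2$. The factor $q!$ was anticipated without proof in [8, Remark 3.3].

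REMARK 3.2. The number $\gamma$ alone does not control a uniform family. Let $a>0$ be small.

* For $\min x_1+\frac12(x_2-a)^2$ subject to $x\ge0$, we have $\gamma=1$ but $x_2'(0)=1/a$.
* For $\min x_2+\frac12ax_1+\frac12x_1^2$ subject to $x_2\pm ax_1\ge0$, we have $\gamma=3$ but $x_1'(0)=-4/(3a)$.

In both cases $\delta\asymp a$.

## 4. The attainable accuracy of extrapolation

Fix $0<\theta<1$, and suppose that $B$ has been minimized at the $N$ values

$$\rho=\theta^jr,\qquad j=0,\dots,N-1.$$

We call these values the nodes. For a uniform family, polynomial extrapolation in $\rho$ to $\rho=0$ has error at most

$$Cr^N(r+\delta^2)^{1/2-N}. \tag{4.1}$$

For $r<\delta^2$ this follows from (3.6) and the interpolation remainder. For $r\ge\delta^2$ it follows from Lemma 3.2, since the weights sum to one and depend only on $\theta$ and $N$. The bound gains a factor of order $r/(r+\delta^2)$ at each stage, which agrees with the rule tested numerically in [8, Section 4].

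For a single problem satisfying the hypotheses of Theorem 2.1, polynomial extrapolation in $\rho^{1/2}$ has error $O(r^{N/2})$. However, neither this nor any other linear rule improves uniformly on the order $r^{1/2}$.

LEMMA 4.1. *Consider the regular analytic family $\min\frac12(x-a)^2$ subject to $x\ge0$, where $|a|\le1$. There is a $c=c(N,\theta)>0$ such that, for every $0<r\le1$ and all weights $w_j$ independent of $a$,*

$$\sup_a\Big|\sum_jw_j\,x(\theta^jr)-x^*\Big|\ge cr^{1/2}.$$

PROOF. Put $a=br^{1/2}$ with $|b|\le1$. Then $x^*=r^{1/2}\max(b,0)$ and $x(\theta^jr)=r^{1/2}\phi_j(b)$, where $\phi_j(b)=\frac12\big(b+(b^2+4\theta^j)^{1/2}\big)$. The span of the $\phi_j$ is a closed subspace of $C[-1,1]$ consisting of smooth functions. It therefore has positive distance from $\max(b,0)$. ∎

The next theorem shows that this obstruction is due to linearity.

THEOREM 4.1. *Let a uniform family, $\theta\in(0,1)$ and $p\ge1$ be given. There is an integer $N\le Cp^\beta$, where $C$ and $\beta$ depend only on $n,m,\kappa,\theta$, and there is an $\bar r>0$, with the following property. If $0<r\le\bar r$ and the trajectories of two members satisfy*

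$$\|x(\theta^jr)-\tilde x(\theta^jr)\|\le3r^N,\qquad j=0,\dots,N-1, \tag{4.2}$$

*then $\|x^*-\tilde x^*\|\le r^p$. The integer $N$ depends on the family only through $n,m,\kappa$.*

PROOF. We use Lemmas A.1 and A.2 of the Appendix. Take $c$ and $D$ from Lemma A.1, and decrease $c$ so that $(1+c)\theta<1$. Set

$$b=300D+1,\qquad \beta=1+\frac b{\log(1+c/2)},\qquad \lambda_*=(2p+2)^\beta,\qquad N=\lceil5D\lambda_*\rceil+2.$$

Every smallness condition imposed on $r$ below is independent of the two members.

Suppose that $\|x^*-\tilde x^*\|>r^p$. Choose a component $h$ of $x-\tilde x$ with $|h(0+)|>r^p/\sqrt n$. Put $\rho_0=r^{2p+2}$ and

$$\lambda(\rho)=(\log\rho_0/\log\rho)^\beta,$$

so that $1\le\lambda(\rho)\le\lambda_*$ on $[\rho_0,r]$. Call $\rho$ *good* if $|h(\rho)|\ge\rho^{\lambda(\rho)}$. By Lemma 3.2,

$$|h(\rho_0)|\ge r^p/\sqrt n-Cr^{p+1}\ge\rho_0$$

for small $r$. So $\rho_0$ is good.

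We claim that if $\rho\in[\rho_0,r]$ is good, then so is some $\rho'\in[(1+c/2)\rho,(1+c)\rho)$. Write $\lambda=\lambda(\rho)$ and take $k=\lceil2\lambda\rceil+2\le5\lambda$. Only finitely many values of $k$ can occur. Hence, for small $r$, the approximation $h_k$ of Lemma A.1 satisfies

$$|h-h_k|\le\rho^{\lambda+1}\quad\text{on }(0,2\rho].$$

Apply Lemma A.2 to $h_k$ on the disc of radius $c\rho$, with $\nu=Dk\le5D\lambda$. For small $r$ it gives a $\rho'$ in the required interval with

$$|h(\rho')|\ge\big(e^{-300D\lambda}-2\rho\big)\rho^\lambda\ge e^{-b\lambda}\rho^\lambda.$$

Let $s=\log(1/\rho)$ and $s'=\log(1/\rho')$. By Bernoulli's inequality,

$$\lambda(\rho')s'=\lambda s'(s/s')^\beta\ge\lambda\big(s+(\beta-1)(s-s')\big)\ge\lambda(s+b).$$

Thus $\rho'$ is good, and the claim is proved.

For small $r$ we have $\rho_0\le\theta^{N-1}r$. Since $(1+c)\theta<1$, repeated use of the claim puts a good point strictly between each pair of consecutive nodes. At these points $|h|\ge2\mu$, where $\mu=\frac12(\theta^Nr)^{\lambda_*}$.

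Now take $k=\lceil2\lambda_*\rceil+2$. For small $r$ we have $|h-h_k|\le r^{\lambda_*+1}$ on $(0,r]$, and $4r^{\lambda_*+1}<\mu$. Since $N\ge\lambda_*+1$, (4.2) gives $|h_k|<\mu$ at the nodes, whereas $|h_k|>\mu$ at the good points between them. So $h_k$ is not constant, and it takes the values $\pm\mu$ at least $2(N-1)$ times in all. Lemma A.1 allows at most $2Dk\le10D\lambda_*<2(N-1)$ such points. This is a contradiction. ∎

COROLLARY. *For a uniform family, with $N$ as above and $r$ small enough, there is a rule, the same for all members, which takes any vectors $y_j$ with $\|y_j-x(\theta^jr)\|\le r^N$, $j=0,\dots,N-1$, and returns a point within $r^p$ of $x^*$.*

PROOF. Consider the polynomial MPPs of degree at most $2N+1$ having a $\kappa$-stable point at which the derivatives obey the bounds of the family. Adjoining them gives a uniform family with the same $\kappa$, and hence the same $N$. The rule is to select one of these polynomial problems whose trajectory is within $2r^N$ of $y_j$ at each node, and to return its $\kappa$-stable point.

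Such a problem exists. By Lemma A.1 with $k=2N$, replacing the true data by their Taylor polynomials of degree $2N+1$ at $x^*$ changes the trajectory at the nodes by $O(r^{N+1/2})$. Any selected problem and the true problem satisfy (4.2), so Theorem 4.1 applies. ∎

REMARK 4.1. The rule requires $\kappa$ and the derivative bounds, but neither $\delta$ nor the active set. The value of $\beta$ given by the proof is very large, and we have not determined the least possible $N$.

## Appendix

We first approximate the difference of two trajectories by algebraic functions. What matters is that their valency grows only linearly with the order of approximation. We use Bézout's inequality [4]: a system of $M$ polynomial equations in $\mathbb C^M$ has no more isolated solutions than the product of the degrees.

LEMMA A.1. *For a uniform family there is a $\bar\rho>0$, and there are $c\in(0,1)$ and $D\ge1$ depending only on $n,m,\kappa$, with the following property. Let $h$ be a component of the difference of the trajectories of two members. For each $k\ge1$ there is a real analytic function $h_k$ on $(0,\bar\rho)$ such that*

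(i) *$|h(\rho)-h_k(\rho)|\le C_k\rho^{(k+1)/2}$;*

(ii) *for $\rho<\bar\rho/2$, $h_k$ extends holomorphically to the disc $|\zeta-\rho|<c\rho$;*

(iii) *unless $h_k$ is constant, it takes no value at more than $Dk$ points of $(0,\bar\rho)$, or of any one of these discs.*

*If the two members have the same $x^*$ and the same Taylor polynomials of degree $k+1$ there, then $h_k=0$.*

PROOF. Consider one member, with $x^*=0$. For $|\eta|\le2$, replace each function $\phi$ among $f,g_1,\dots,g_m$ by

$$\phi^\eta(x)=\phi(0)+\nabla\phi(0)x+\int_0^1(1-\tau)\,x^T\nabla^2\phi(\tau\eta x)\,x\,d\tau. \tag{A.1}$$

Then $\phi^1=\phi$, the function $\phi^0$ is quadratic, and $\nabla^2\phi^\eta(x)=\nabla^2\phi(\eta x)$. The derivatives up to order two at $0$ are unchanged. So all these problems form a uniform family with the same $\kappa$. By Lemma 3.2 and the implicit function theorem, their trajectories $z(\rho,\eta)=(x,u)$ are smooth in $\eta$. Let $z_l(\rho)=(x_l,u_l)$ be the Taylor coefficient of $\eta^l$ at $\eta=0$.

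Fix $\rho$ and $\eta_1\in[0,1]$, and make the change of variable (3.4) for the problem $\eta_1$ at $r=\rho$. Then $x=\rho^{1/2}\xi$, where $\xi$ is affine in $y$ with uniformly bounded coefficients. Put $\eta=\eta_1+\rho^{-1/2}s$. After division by $\rho$, the integral in (A.1) becomes

$$\int_0^1(1-\tau)\,\xi^T\nabla^2\phi\big(\tau(\eta_1\rho^{1/2}+s)\xi\big)\,\xi\,d\tau.$$

This has uniformly bounded derivatives in $(y,s)$ on a fixed small ball. Varying $\eta$ therefore changes $\psi$ and the $G_i$ by functions with uniformly bounded derivatives in $(y,s)$, and the stationary point $y(s)$ has uniformly bounded derivatives at $s=0$. As $\|E\|\le\rho^{1/2}$, we obtain $\|\partial_\eta^kx(\rho,\eta_1)\|\le C_k\rho^{(k+1)/2}$. Taylor's theorem in $\eta$ gives

$$x(\rho)=\sum_{l<k}x_l(\rho)+O(\rho^{(k+1)/2}). \tag{A.2}$$

Write (1.3) for the problem $\eta$ as $\Phi^\eta(z,\rho)=0$. The coefficient $\Phi_j$ of $\eta^j$ is a polynomial in $z$ of degree at most $j+3$, and it involves derivatives of the data at $0$ of order at most $j+2$. Only $\Phi_0$ contains $\rho$, as an additive term. The matrix $J=\partial_z\Phi_0(z_0)$ is non-singular, because $\det J=\det(\nabla_x^2B)\prod_ig_i$ for the quadratic problem. Let $Y=J^{-1}$.

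We claim that for $l\ge1$ the components of $z_l$ are polynomials of degree at most $7l-2$ in the entries of $z_0$ and $Y$, with coefficients independent of $\rho$. Equating coefficients of $\eta^l$ expresses $-Jz_l$ as a sum of products. A product arising from $\Phi_j$ has at most $j+3$ factors. These are components of vectors $z_{l_i}$ with $l_i<l$ and $\sum l_i=l-j$. By induction:

* if $j\ge1$, the product has degree at most $j+3+7(l-j)\le7l-3$;
* if $j=0$, at least two of the $l_i$ are positive and at most one is zero, so the degree is again at most $7l-3$.

Multiplication by $Y$ proves the claim.

Carry out this construction for both members, and restore their origins. Define $h_k$ as the relevant component of the difference of the two sums in (A.2). This gives (i) and the last assertion of the lemma. It also shows that $h_k$ is a polynomial of degree at most $7k$ in $Z=(z_0,Y,\tilde z_0,\tilde Y)$.

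The quadratic MPPs with a $\kappa$-stable point form an analytic uniform family which depends only on $n,m,\kappa$. Applying Lemma 3.3 to this family extends $Z$ holomorphically to the discs, and proves (ii).

The $M=2(n+m)+2(n+m)^2$ entries of $Z$ satisfy $M$ polynomial equations of degree at most three in $(Z,\zeta)$, namely $\Phi_0=0$ and $JY=\mathrm{Id}$ for each member. Their Jacobian in $Z$ is block triangular and non-singular. So near each point $(Z(\zeta),\zeta)$, the complex solution set is the graph of $Z$. If $h_k$ is not constant, each root of $h_k(\zeta)=w$ therefore gives an isolated solution of $M+1$ equations in $M+1$ unknowns. Bézout's inequality proves (iii) with $D=7\cdot3^M$. ∎

The second lemma is an instance of the classical length–area principle [7]. The use of valency to control the growth of algebraic functions follows Roytwarf and Yomdin [14].

LEMMA A.2. *Let $\phi$ be holomorphic in $|\zeta-\rho|<a$, with $\rho$ real. Suppose that $\phi$ is constant or takes no value at more than $\nu$ points. Then some real $\rho'\in[\rho+a/2,\rho+a)$ satisfies $|\phi(\rho')|\ge e^{-60\nu}|\phi(\rho)|$.*

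PROOF. Suppose not. Then $\phi$ is not constant and $M=|\phi(\rho)|>0$. Put $\ell=60\nu$, and let $\Omega$ be the part of the disc where $e^{-\ell}M<|\phi|<M$.

For $a/2<t<a$, the circle $\Gamma_t=\{|\zeta-\rho|=t\}$ contains a point with $|\phi|\ge M$, by the maximum principle. It also contains $\rho+t$, where $|\phi|<e^{-\ell}M$. Hence

$$\int_{\Gamma_t\cap\Omega}|\phi'/\phi|\,|d\zeta|\ge\ell.$$

Apply the Cauchy–Schwarz inequality, integrate over $t$, and change variables to $w=\phi(\zeta)$. This gives

$$\frac{\ell^2\log2}{2\pi}\le\iint_\Omega\Big|\frac{\phi'}\phi\Big|^2dA\le\nu\iint_{e^{-\ell}M<|w|<M}\frac{dA}{|w|^2}=2\pi\nu\ell.$$

Thus $\ell\le4\pi^2\nu/\log2<60\nu$, which is a contradiction. ∎
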